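# Minimax rates for within-subject effects in longitudinal quantile regression with strong correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to constant factors, how much the correlation between repeated measurements can improve the estimation of within-subject effects in marginal quantile regression. There are $N$ subjects and $M$ measurements, with bounded covariates of fixed dimension, comparable cluster sizes and regular error densities. Let $s$ bound the distance between error ranks within a subject; for normal errors with correlation $\rho$ near one, $s^2$ is of order $1-\rho$. Let $L$ bound the first $a\ge2$ derivatives of the differences between a subject's marginal error distributions. If the within-subject copulas are exchangeable, or the cluster sizes are bounded, the minimax rate in probability is

$$\frac{L}{\sqrt N}+\min\left\{\sqrt{\frac sM},\ \frac{s}{\sqrt M}+L^{\frac1{2a+1}}\Big(\frac{s}{\sqrt M}\Big)^{\frac{2a}{2a+1}}\right\}.$$

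For $s\ge N^{-1/2}$, root-$N$ consistent equations that use only residual signs cannot improve on $\sqrt{s/M}$, even with homogeneous normal errors and the true correlation. They can therefore miss the optimal rate by a power of $N$. A smoothed within-subject estimating function attains it. For exchangeable copulas, a data-driven bandwidth attains it within a factor $(\log\log N)^{a/(2a+1)}$, and this factor is necessary in the worst case. Sandwich inference is valid for nonrandom bandwidths when heterogeneity and smoothing bias are negligible and a moment and nondegeneracy condition holds.

*Keywords:* Adaptive bandwidth; Exchangeable copula; Minimax rate; Smoothed estimating functions; Working correlation

## 1. Introduction

Repeated measurements on one subject are often highly correlated. For a covariate that changes within subjects this is an advantage, because each subject serves as his or her own control. In a linear mixed model with exchangeable correlation $\rho$, the variance of the estimated effect is of order $1-\rho$ as $\rho\to1$. It is natural to ask how much of this gain is available to quantile regression (Koenker and Bassett, 1978).

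Many methods have been designed to capture it. Jung (1996) weighted the residual signs by their inverse covariance matrix and the error densities, which gives the optimal instruments in the sense of Chamberlain (1987). Chen et al. (2004) studied the independence working model. Fu and Wang (2012) split the exchangeable estimating function into between- and within-subject parts, recombined them, and computed the estimate by induced smoothing (Brown and Wang, 2005). Other proposals use a working mean model (Tang and Leng, 2011), several sets of equations (Leng and Zhang, 2014), stationary correlations (Lu and Fan, 2015) or parametric copulas (Wang et al., 2019).

The theory for these methods holds the dependence fixed as the sample grows, and does not say what is attainable when it is strong. Simulations suggest that much is then lost. With normal errors and $\rho=0.7$, Fu and Wang (2012, Table 3) report efficiencies, relative to working independence, of 2.0 for their median estimator and 4.2 for the mixed model. At $\rho=0.9$, Lu and Fan (2015) report 3.1 and 8.0. This widening gap could be the price of estimating a quantile, or it could be a defect of the estimating functions.

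In this paper we separate the two. Under the conditions in the Appendix, and with exchangeable copulas or bounded cluster sizes, we find the minimax rate jointly in the numbers of subjects and measurements, the strength of dependence, and the heterogeneity of the margins. The lower bound holds even when the copula is normal and known. We also show that sign equations obtain, in order of magnitude, at most the square root of the mixed model's variance reduction when $1-\rho$ is at least of order $1/N$. Smoothing the within-subject estimating function of Fu and Wang over a much wider window removes all of the avoidable loss in rate. For exchangeable copulas, we give a bandwidth rule and determine the exact worst-case order of the cost of adaptation.

Several ingredients have precedents. Smoothing improves quantile regression at second order for independent data (Kaplan and Sun, 2017; Fernandes et al., 2021), whereas here it changes the rate. Smoothing an indicator to reduce the variance of a difference of closely coupled variables is used in multilevel Monte Carlo (Giles et al., 2015). The nonparametric term in our rate reflects the fact that the derivative of a quantile is a conditional mean (Hoderlein and Mammen, 2007; Liu and Hong, 2009). Among recent panel methods, Melly and Pons (2025) obtain distinct within- and between-subject rates for quantiles conditional on subject effects, and Khan and Tamer (2026) study stationary errors in short panels. To our knowledge, neither the rate above nor the limitation of sign equations has been established before.

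Section 2 describes the model and the estimating functions. Section 3 gives the optimal rate, and Section 4 treats bandwidth selection and covariance estimation. Examples and a discussion follow in Sections 5 and 6. Regularity conditions and proofs are in the Appendix.

## 2. Quantile regression models

Consider

$$y_{ik}=x_{ik}^{T}\beta_0+\epsilon_{ik},\qquad P(\epsilon_{ik}\le0)=\tau,\qquad k=1,\dots,n_i,\quad i=1,\dots,N.$$

Subjects are independent, the design is fixed, and $M=\sum_i n_i$. An unmarked sum runs over all pairs $(i,k)$.

Write $x_{ik}=(z_i^T,w_{ik}^T)^T\in\mathbb R^p$, where $z_i$ contains the intercept and the subject-level covariates. Our target is the coefficient $\theta_0$ of the within-subject covariates $w_{ik}$. Let $\bar x_i$ and $\bar w_i$ be subject means, and put $\tilde w_{ik}=w_{ik}-\bar w_i$. As in Neuhaus and Kalbfleisch (1998),

$$x_{ik}^T\beta_0=\bar x_i^T\beta_0+\tilde w_{ik}^T\theta_0. \tag{1}$$

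Conditions A1 and A2 of the Appendix are assumed throughout. They bound the design, the relative cluster sizes and the error densities in terms of one constant $B$.

### 2.1. Dependence and heterogeneity

Let $F_{ik}$ be the distribution function of $\epsilon_{ik}$, and let $R_{ik}=F_{ik}(\epsilon_{ik})$ be its rank. We measure dependence by a number $s\in(0,1]$ such that

$$E\{(R_{ik}-R_{il})^2\mid R_{ik}\}\le s^2\quad\text{a.s., for all }i,k,l. \tag{2}$$

This condition concerns only the copula, and small $s$ means strong dependence.

Fix an integer $A\ge2$. For $a\in\{2,\dots,A\}$ and $L\in[0,2B]$, we require the differences $F_{ik}-F_{il}$ to be $a$ times continuously differentiable on $[-1,1]$, with

$$\max_{1\le j\le a}\ \sup_{|t|\le1}\big|(F_{ik}-F_{il})^{(j)}(t)\big|\le L\quad\text{for all }i,k,l. \tag{3}$$

This condition concerns only the margins, and compares them only within a subject. The choice $(s,L,a)=(1,2B,2)$ adds nothing to A2.

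Let $\mathcal P(s,L,a)$ be the set of laws satisfying A2, (2) and (3), with $\beta_0$ unrestricted. Let $\mathcal P_e(s,L,a)$ be the subset in which each vector $(R_{i1},\dots,R_{in_i})$ is exchangeable. Let $\mathcal P_g(s,L,a)$ be the further subset in which each has the normal copula with common correlation $\rho=1-s^2/2$.

A reference member of all these classes is the *homogeneous normal model*. Its errors are

$$u_i\sim N(-z_\tau\mathbf 1,\Sigma_i),\qquad \Sigma_i=(1-\rho)I+\rho\mathbf 1\mathbf 1^T,\qquad \rho=1-s^2/2, \tag{4}$$

where $z_\tau=\Phi^{-1}(\tau)$. Under (4), the mixed model estimates $\theta_0$ at the rate

$$\sigma=s/\sqrt M .$$

### 2.2. Estimating functions based on signs

Put $S_{ik}(\beta)=\tau-I(y_{ik}\le x_{ik}^T\beta)$. The working independence estimator $\hat\beta_I$ minimizes $\sum\rho_\tau(y_{ik}-x_{ik}^T\beta)$, where $\rho_\tau(u)=u\{\tau-I(u\le0)\}$. Denote its within-subject component by $\hat\theta_I$.

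The within-subject estimating function of Fu and Wang (2012) is proportional to $\sum\tilde w_{ik}S_{ik}(\beta)$. A subject contributes to it only if his or her residuals have different signs. Under (4), two given errors have different signs with probability of order $s$. This suggests a variance of order $s/M$, compared with $s^2/M$ for the mixed model.

To cover other weights as well, we use the following definition. A data-dependent set $\mathcal Z\subset\mathbb R^p$ is *$\ell$-local* if a fixed Borel rule decides whether $\beta\in\mathcal Z$ from the design and the residuals $y_{ik}-x_{ik}^T\beta$ truncated to $[-\ell,\ell]$.

The set of exact or approximate zeros of a weighted sum of signs is $\ell$-local for every $\ell>0$. The weights may be nonrandom, including the optimal ones, or computed from the signs at $\beta$. Smoothing with a kernel supported in $[-\ell,\ell]$ preserves $\ell$-locality.

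### 2.3. A smoothed within-subject estimating function

Let $G$ be infinitely differentiable, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Suppose that $g=G'$ satisfies $\int u^jg(u)\,du=0$ for $1\le j<A$. We fix the between-subject part of (1) at its working independence estimate and define

$$e_{ik}(\theta)=y_{ik}-\bar x_i^T\hat\beta_I-\tilde w_{ik}^T\theta,\qquad U_h(\theta)=\frac1M\sum\tilde w_{ik}\,G\{e_{ik}(\theta)/h\}. \tag{5}$$

Let $\hat\theta_h$ be the root of $U_h$ nearest to $\hat\theta_I$, with ties broken lexicographically. If there is no root, set $\hat\theta_h=\hat\theta_I$. When $A=2$ one may take $g\ge0$, and solving (5) is then a convex minimization.

Since $\sum_k\tilde w_{ik}=0$, any smoothing bias common to a subject's measurements cancels. The same cancellation protects $\hat\theta_h$ from the error in $\hat\beta_I$, which may be far larger than the accuracy sought.

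## 3. Parameter estimation and optimal rates

The positive constants $c,C,N_0$ depend only on $\tau,p,B,A,G$ and, where they occur, the error probability $\delta\in(0,1)$ and the threshold constant $\kappa$. They do not depend on $s,L,a,h$, the design or the law. All statements are for $N\ge N_0$. A small constant $h_0>0$, depending only on $p,B,A,G$, is fixed in the Appendix. Put

$$v_h=\frac{s^2}{\max(h,s)}.$$

**Theorem 1.** *Let $N^{-1/4}\le h\le h_0$. Under every law in $\mathcal P_e(s,L,a)$, with probability at least $1-\delta$,*

$$|\hat\theta_h-\theta_0|\le C\left\{\frac L{\sqrt N}+Lh^a+\sqrt{\frac{v_h}{M}}\right\}.$$

*Under every law in $\mathcal P(s,L,a)$, the same holds with $M$ replaced by $N$.*

Smoothing begins to reduce the order of the variance bound when $h$ exceeds $s$. The main result is that the best choice of $h$ cannot be improved by any estimator. Define

$$r(s,L,a)=\frac L{\sqrt N}+\min\left\{\sqrt{\frac sM},\ \sigma+L^{\frac1{2a+1}}\sigma^{\frac{2a}{2a+1}}\right\}. \tag{6}$$

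**Theorem 2.** *(a) There is a nonrandom $h$, depending on $(s,L,a,N,M)$, such that*

$$\sup_{P\in\mathcal P_e(s,L,a)}P\{|\hat\theta_h-\theta_0|>C\,r(s,L,a)\}\le\delta .$$

*If $\max_i n_i\le\bar n$, the same holds over $\mathcal P(s,L,a)$, with $C$ also depending on $\bar n$.*

*(b) For every design satisfying A1, every unit vector $e$ and every estimator $\tilde\theta$,*

$$\sup_{P\in\mathcal P_g(s,L,a)}P\{|e^T(\tilde\theta-\theta_0)|\ge c\,r(s,L,a)\}\ge1/3 .$$

The next theorem limits the accuracy of local equations. It holds in the homogeneous normal model itself, so it does not rely on an unfavorable error distribution.

**Theorem 3.** *Suppose the errors follow (4). Let $\ell\ge N^{-1/2}$, let $\mathcal Z$ be $\ell$-local, and let $e$ be a unit vector. Suppose that, with probability at least $3/4$, both of the following hold:*

*(i) $\mathcal Z$ contains a point within distance $\ell$ of $\beta_0$;*

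*(ii) every point of $\mathcal Z$ within distance $2\ell$ of $\beta_0$ has a $\theta$-component satisfying $|e^T(\theta-\theta_0)|\le\eta$.*

*Then*

$$\eta\ge\frac{c\,s}{\sqrt{M\max(s,\ell)}}.$$

Take $\ell$ to be a constant multiple of $N^{-1/2}$, and let $s\ge N^{-1/2}$. Theorem 3 says that a root-$N$ consistent sign equation cannot locate $\theta_0$ more accurately than $\sqrt{s/M}$. Smoothing with a compactly supported kernel at the scale $N^{-1/2}$, which is the scale of induced smoothing, does not help.

By (6), the optimal rate is of smaller order than $\sqrt{s/M}$ if and only if

$$s\to0\qquad\text{and}\qquad L(N^{-1/2}+s^a)=o\big(\sqrt{s/M}\big). \tag{7}$$

## 4. Bandwidth and covariance matrix estimation

The best bandwidth depends on $s$, $L$ and $a$, which are unknown. The following rule uses none of them. It combines the comparison method of Goldenshluger and Lepski (2011) with an observable measure of within-subject variation.

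Let $\chi_m(u)=\max\{-m,\min(m,u)\}$. For an array $(c_{ik})$ with subject means $\bar c_i$, write $V(c_{ik})=M^{-1}\sum(c_{ik}-\bar c_i)^2$.

*Step 1.* Let $h_j=2^{-j}h_0$ for $j=0,\dots,J$, where $J$ is the largest index with $h_J\ge N^{-1/4}$. Compute $\hat\beta_I$ and $\hat\theta_j=\hat\theta_{h_j}$.

*Step 2.* With $\lambda_j^2=\log\{3+\min(j,J-j)\}$ and a constant $\kappa$, compute

$$\hat V_j=V\big(\chi_4\{e_{ik}(\hat\theta_j)/h_j\}\big),\qquad T_j=\kappa\lambda_j\sqrt{\hat V_j/M}.$$

*Step 3.* Return $\hat\theta=\hat\theta_{\hat\jmath}$, where $\hat\jmath$ is the smallest minimizer of

$$K_j=T_j+\max_{l\ge j}\big(|\hat\theta_j-\hat\theta_l|-T_l\big)_+ .$$

**Theorem 4.** *Let $\lambda=(\log\log N)^{1/2}$, and let $\kappa$ be sufficiently large, depending only on $\tau,p,B,A,G,\delta$.*

*(a) For all $(s,L,a)$ and every law in $\mathcal P_e(s,L,a)$, with probability at least $1-\delta$,*

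$$|\hat\theta-\theta_0|\le C\left[\frac L{\sqrt N}+\min\left\{\sqrt{\frac sM},\ \sigma+L^{\frac1{2a+1}}(\lambda\sigma)^{\frac{2a}{2a+1}}\right\}\right].$$

*The right side is at most $C(\log\log N)^{a/(2a+1)}r(s,L,a)$.*

*(b) Under every law in $\mathcal P(s,L,a)$, exchangeable or not, $|\hat\theta-\theta_0|\le C(L+\sqrt s)/\sqrt N$ with probability at least $1-\delta$.*

*(c) Fix $a$, a unit vector $e$ and $s\le N^{-1/5}$. For every estimator $\tilde\theta$ there are $L\in(0,1]$ and $P\in\mathcal P_g(s,L,a)$ such that*

$$P\big\{|e^T(\tilde\theta-\theta_0)|\ge c(\log\log N)^{a/(2a+1)}r(s,L,a)\big\}\ge1/3 .$$

For exchangeable copulas, $\hat\theta$ thus attains the mixed-model rate $\sigma$, with no logarithmic loss, whenever $L\le\sigma$. By (b), the same estimator is root-$N$ consistent for the quantile coefficient under A1 and A2 alone. The cost of adaptation is an iterated logarithm because errors are measured at a fixed probability level; see Cai and Low (2006) for adaptation under this criterion.

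For a given $h$, estimate the covariance matrix of $\hat\theta_h$ by

$$\hat\Gamma=\hat D^{-1}\Big(\frac1{M^2}\sum_i\hat\xi_i\hat\xi_i^T\Big)\hat D^{-1},\qquad \hat D=-\frac{\partial U_h}{\partial\theta^T}(\hat\theta_h),\qquad \hat\xi_i=\sum_k\tilde w_{ik}G\{e_{ik}(\hat\theta_h)/h\}.$$

**Theorem 5.** *Consider a sequence of designs, of laws in $\mathcal P(s,L,a)$ and of nonrandom $h\in[N^{-1/4},h_0]$, with $s$ and $L$ allowed to vary with $N$. Suppose that the copulas are exchangeable or the cluster sizes are bounded. If A3 holds and*

$$L(N^{-1/2}+h^a)=o\big(\sqrt{v_h/M}\big), \tag{8}$$

*then $\hat\Gamma^{-1/2}(\hat\theta_h-\theta_0)$ converges in distribution to $N(0,I)$.*

## 5. Examples

We give analytic comparisons in place of a simulation study. For bounded cluster sizes, (6) specializes as in Table 1.

**Table 1.** Minimax rates for bounded cluster sizes.

| Heterogeneity | Rate | Interpretation |
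|---|---|---|
| $L\le s/\sqrt N$ | $s/\sqrt N$ | The mixed-model rate is attainable |
| $L=s$ | $\min\{\sqrt{s/N},\ sN^{-a/(2a+1)}\}$ | Transition at $s=N^{-1/(2a+1)}$ |
| $L\ge\sqrt s$ | $L/\sqrt N$ | Stronger correlation gives no further gain in rate |

*Case (1). Homogeneous margins.* If each subject's errors share one marginal distribution, then $L=0$. This distribution may be skewed or heavy-tailed, and may differ between subjects. With bounded cluster sizes and $s=N^{-1/2}$, the optimal rate is $N^{-1}$, while the limit for sign equations is $N^{-3/4}$.

*Case (2). A dominant random effect.* Let $\epsilon_{ik}=\alpha_i+s\eta_{ik}$ satisfy A2, with uniformly bounded $\eta_{ik}$ that may depend on $\alpha_i$. Suppose the conditional distribution function $F(\cdot\mid\eta_i)$ of $\alpha_i$ has $a+1$ uniformly bounded derivatives. Since $F_{ik}(t)=EF(t-s\eta_{ik}\mid\eta_i)$, conditions (2) and (3) hold with both parameters of order $s$. This corresponds to the second row of Table 1. For $a=2$, the optimal rate in that class improves on $\sqrt{s/N}$ exactly when $s^2=o(N^{-2/5})$. At $s=N^{-1/2}$ it is $N^{-9/10}$.

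*Case (3). Heteroscedastic errors.* Let $\epsilon_{ik}=(1+\gamma^Tw_{ik})u_{ik}$, with $u_i$ as in (4) and $\gamma$ small. Then $L$ is of order $|\gamma|$, and the covariate effect varies with the quantile level. The intercept is uncertain to order $N^{-1/2}$, and this uncertainty passes to $\theta_0$ with a factor $|\gamma|$. This is the source of the term $L/\sqrt N$, which neither stronger correlation nor more measurements per subject can remove.

## 6. Discussion

Three quantities govern the value of within-subject correlation for quantile regression. The rate $s/\sqrt M$ is the limit even in a parametric model. The term $L/\sqrt N$ and the nonparametric term in (6) are the cost of estimating a quantile effect when the margins may differ. The rate $\sqrt{s/M}$ is what signs deliver, and it can be improved precisely under (7). None of this conflicts with classical efficiency bounds, which concern regular estimators at a fixed distribution.

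The results have limits. They identify rates and not sharp constants. The constants $h_0$ and $\kappa$ depend on $B$ and would need calibration in practice. Theorem 5 does not cover the selected bandwidth or the regime in which $L/\sqrt N$ dominates. For non-exchangeable copulas with growing cluster sizes we have an upper bound, but do not claim that it is sharp.

## Appendix

Fix $B\ge2/\phi(|z_\tau|+1)$, where $\phi$ is the standard normal density. The regularity conditions are as follows.

**A1.** $|x_{ik}|\le B$ and $2\le n_i\le BM/N$. The smallest eigenvalues of $M^{-1}\sum x_{ik}x_{ik}^T$ and $M^{-1}\sum\tilde w_{ik}\tilde w_{ik}^T$ are at least $1/B$.

**A2.** Each $F_{ik}$ is continuous, with $F_{ik}(0)=\tau$. On $[-1,1]$ it has a continuously differentiable density satisfying $1/B\le f_{ik}\le B$ and $|f_{ik}'|\le B$.

**A3.** (Theorem 5 only.) $E\{(R_{ik}-R_{il})^4\mid R_{ik}\}\le Bs^4$. The smallest eigenvalue of $\operatorname{cov}\{M^{-1}\sum\tilde w_{ik}G(\epsilon_{ik}/h)\}$ is at least a fixed positive multiple of $v_h/M$.

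### Preliminary lemmas

If the variables $X_{ik}$ are independent between subjects, then A1 and the Cauchy–Schwarz inequality give

$$\operatorname{var}\Big(M^{-1}\sum X_{ik}\Big)\le\frac BN\max_{i,k}EX_{ik}^2. \tag{A.1}$$

Let $\mathcal C_h=\{b\in\mathbb R^p:\max_j|b_j|\le h/(pB)\}$. On this cube $|\bar x_i^Tb|\le h$. Write $\|Y\|=\sup_{\mathcal C_h}|Y|$. Apply the inequality $\sup_{[-1,1]}|f|\le\int|f|+\int|f'|$ in each rescaled coordinate, and then Minkowski's inequality. For a smooth random function $Y$ and $m\ge1$, this gives

$$(E\|Y\|^m)^{1/m}\le C\max_{\alpha\in\{0,1\}^p}\ \sup_{b\in\mathcal C_h}\big(E|h^{|\alpha|}\partial^\alpha Y(b)|^m\big)^{1/m}. \tag{A.2}$$

Here $C$ does not depend on $m$, and the inequality also holds for conditional expectations.

Take $h_0<1/(6B^2)$, and define

$$\epsilon^*_{ik}=F_{i1}^{-1}(R_{ik}),\qquad I_{ik}=I(|R_{ik}-\tau|\le6Bh).$$

Within a subject the $\epsilon^*_{ik}$ have a common marginal law, and they are exchangeable if the ranks are.

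Let $H$ denote any of $\chi_2,\chi_4,G,G',\dots,G^{(p+1)}$. Each is bounded, Lipschitz, and constant on each of $(-\infty,-4]$ and $[4,\infty)$.

**Lemma 1.** *(a) For $|d|,|d'|\le h$,*

$$\Big|H\Big(\frac{\epsilon_{ik}-d-d'}h\Big)-H\Big(\frac{\epsilon^*_{ik}-d}h\Big)\Big|\le C\Big(L+\frac{|d'|}h\Big)I_{ik}.$$

*(b) The variable $\sup_{|d|\le h}|H\{(\epsilon^*_{ik}-d)/h\}-H\{(\epsilon^*_{il}-d)/h\}|$ has second moment at most $Cv_h$. Under A3 its fourth moment is at most $Cv_h^2/\max(h,s)$.*

*Proof.* (a) If $I_{ik}=0$, then by A2 both $\epsilon_{ik}$ and $\epsilon^*_{ik}$ exceed $6h$, or both are below $-6h$. The difference is then zero. If $I_{ik}=1$, both lie in $[-6B^2h,6B^2h]$. Since $F_{ik}(\epsilon_{ik})=F_{i1}(\epsilon^*_{ik})$ and $F_{ik}(0)=F_{i1}(0)$,

$$|\epsilon_{ik}-\epsilon^*_{ik}|\le B|F_{i1}(\epsilon^*_{ik})-F_{ik}(\epsilon^*_{ik})|\le BL|\epsilon^*_{ik}|\le CLh .$$

The Lipschitz property gives the claim.

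(b) Put $\bar h=\max(h,s)$. The map $u\mapsto H[\{F_{i1}^{-1}(u)-d\}/h]$ is bounded and $C/h$-Lipschitz. It is constant on either side of $[\tau-6Bh,\tau+6Bh]$.

Condition on $R_{ik}$, and put $x=|R_{ik}-\tau|$. For $x\le12B\bar h$, (2) bounds the conditional second moment by $C\min(1,s^2/h^2)=Cs^2/\bar h^2$. For $x>12B\bar h$, the variable vanishes unless $|R_{ik}-R_{il}|\ge x/2$, which has conditional probability at most $4s^2/x^2$. Integrating over the uniform variable $R_{ik}$ gives $Cs^2/\bar h$. The same argument with fourth moments gives $Cs^4/\bar h^3$. □

**Lemma 2.** *With probability at least $1-\delta$, $\hat b=\hat\beta_I-\beta_0$ satisfies $|\hat b|\le C/\sqrt N$.*

*Proof.* By the identity of Knight (1998),

$$M^{-1}\sum\{\rho_\tau(\epsilon_{ik}-x_{ik}^Tb)-\rho_\tau(\epsilon_{ik})\}=-b^T\bar S+Q(b),$$

where $\bar S=M^{-1}\sum x_{ik}S_{ik}(\beta_0)$ and

$$Q(b)=M^{-1}\sum\int_0^{x_{ik}^Tb}\{I(\epsilon_{ik}\le u)-I(\epsilon_{ik}\le0)\}\,du .$$

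Each integral is nonnegative, and $E|\bar S|^2\le C/N$ by (A.1).

Put $c_0=(2B)^{-1/2}$. By A1, for each unit vector $v$, a fraction at least $1/(2B^3)$ of the pairs $(i,k)$ have $|x_{ik}^Tv|\ge c_0$. Take a finite $c_0/(2B)$-net of the unit sphere. If $|b|=\ell$ and $v$ is a net point nearest to $b/\ell$, then

$$Q(b)\ge\frac{c_0\ell}4\cdot\frac1M\sum I\{|x_{ik}^Tv|\ge c_0,\ 0<\operatorname{sgn}(x_{ik}^Tv)\epsilon_{ik}\le c_0\ell/4\}.$$

Let $\ell=C_1/\sqrt N$. The last average has mean at least $c\ell$ and variance at most $C\ell/N$. Hence, with probability tending uniformly to one, $Q(b)\ge c'\ell^2$ on the whole sphere $|b|=\ell$, where $c'$ does not depend on $C_1$. For large $C_1$, we have $|\bar S|<c'\ell$ with probability at least $1-\delta/2$. Convexity then places every minimizer inside the sphere. □

Define

$$\Psi_h(b,t)=M^{-1}\sum\tilde w_{ik}G\{(\epsilon_{ik}-\bar x_i^Tb-\tilde w_{ik}^Tt)/h\},$$

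so that $U_h(\theta)=\Psi_h(\hat b,\theta-\theta_0)$. Write $\Psi_h(b,0)=m_h(b)+Y_h(b)+Z_h(b)$, where

$$m_h(b)=E\Psi_h(b,0),\qquad Y_h(b)=M^{-1}\sum\tilde w_{ik}G\{(\epsilon^*_{ik}-\bar x_i^Tb)/h\}.$$

Since $\sum_k\tilde w_{ik}=0$, both $Y_h$ and $Z_h$ have mean zero. Put $V_h^\circ=V(\chi_2(\epsilon^*_{ik}/h))$.

**Lemma 3.** *(a) $|m_h(b)|\le CL(|b|+h^a)$ on $\mathcal C_h$.*

*(b) $E\|Z_h\|^2\le CL^2h/N$.*

*(c) $E\|Y_h\|^2\le Cv_h/N$ and $EV_h^\circ\le Cv_h$.*

*(d) For exchangeable copulas and $x\ge1$, $P\{\|Y_h\|>Cx\sqrt{V_h^\circ/M}\}\le e^{-x^2}$.*

*Parts (c) and (d) also hold with $h\,\partial Y_h/\partial b^T$ in place of $Y_h$.*

*Proof.* (a) Using $\sum_k\tilde w_{ik}=0$,

$$m_h(b)=-M^{-1}\sum\tilde w_{ik}\int g(u)(F_{ik}-F_{i1})(\bar x_i^Tb+hu)\,du .$$

Expand about $\bar x_i^Tb$. The constant term is at most $L|\bar x_i^Tb|$ in absolute value. The terms of orders $1,\dots,a-1$ integrate to zero, and the remainder is at most $CLh^a$.

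(b) Applying $h^{|\alpha|}\partial^\alpha$ replaces $G$ by $G^{(|\alpha|)}$ and introduces a bounded factor that is constant within each subject. Now use Lemma 1(a), $EI_{ik}\le12Bh$, (A.1) and (A.2).

(c) Write $H_{ik}=H\{(\epsilon^*_{ik}-\bar x_i^Tb)/h\}$. Then $\sum_k\tilde w_{ik}H_{ik}=\sum_k\tilde w_{ik}(H_{ik}-H_{i1})$. Lemma 1(b), (A.1) and (A.2) give the first bound. The second follows from Lemma 1(b) and the identity

$$\sum_k(c_{ik}-\bar c_i)^2=\frac1{2n_i}\sum_{k,l}(c_{ik}-c_{il})^2. \tag{A.3}$$

(d) We use the following consequence of Barber (2024, Theorem 4). If $X_1,\dots,X_n\in[-1,1]$ are exchangeable, $n\ge2$, and $c_1,\dots,c_n$ are fixed, then

$$E\exp\Big\{\sum_kc_k(X_k-\bar X)\Big\}\le\exp\Big(\sum_kc_k^2\Big).$$

Condition on the order statistics of $\epsilon^*_{i1},\dots,\epsilon^*_{in_i}$ for every subject. The $\tilde w_{ik}$ are then matched to these values by independent uniform permutations. Apply the inequality to a coordinate of the permuted $\tilde w_{ik}/(2B)$. It shows that each coordinate of $\sum_k\tilde w_{ik}H_{ik}$ is conditionally sub-Gaussian, with variance proxy $C\sum_k(H_{ik}-\bar H_i)^2$.

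For $H=G^{(j)}$ and $|d|\le h$, we have $H\{(u-d)/h\}=H\{\chi_2(u/h)-d/h\}$. Hence $V(H_{ik})\le CV_h^\circ$ by (A.3). Every scaled derivative of $Y_h(b)$ of order at most $p+1$ therefore has conditional $L^m$ norm at most $C\sqrt{mV_h^\circ/M}$. Apply (A.2), followed by Markov's inequality with $m=x^2$. One further differentiation in the same arguments proves the last assertion. □

**Lemma 4.** *The constant $h_0$ can be chosen so that the following holds. Take any nonrandom set of at most $1+\log_2N$ bandwidths in $[N^{-1/4},h_0]$. With probability at least $1-\delta$, simultaneously for all of them, $\hat\theta_h$ is a root of $U_h$, and $\hat t_h=\hat\theta_h-\theta_0$ satisfies*

$$|\hat t_h|\le C\{L(N^{-1/2}+h^a)+\|Y_h\|+\|Z_h\|\}.$$

*On the same event, $\hat b\in\mathcal C_h$, $2B|\hat t_h|\le h$ and $M^{-1}\sum I_{ik}\le13Bh$.*

*Proof.* Let

$$D_h(b,t)=-\frac{\partial\Psi_h}{\partial t^T}=\frac1{Mh}\sum\tilde w_{ik}\tilde w_{ik}^T\,g\{(\epsilon_{ik}-\bar x_i^Tb-\tilde w_{ik}^Tt)/h\}.$$

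By A2, $\int g(u)f_{ik}(hu)\,du\ge1/B-Ch$. Thus $ED_h(0,0)\succeq\frac34B^{-2}I$ if $h_0$ is small. By (A.1), the entries of $D_h(0,0)$ have variance at most $C/(Nh)$, and $M^{-1}\sum I_{ik}$ has variance at most $Ch/N$. Outside an event of probability $CN^{-3/4}\log N$, every bandwidth therefore satisfies

$$D_h(0,0)\succeq\tfrac23B^{-2}I,\qquad M^{-1}\sum I_{ik}\le13Bh .$$

For $b\in\mathcal C_h$ and $2B|t|\le h$, only terms with $I_{ik}=1$ contribute to $D_h(b,t)$. Hence

$$|D_h(b,t)-D_h(0,0)|\le C(|b|+|t|)/h. \tag{A.4}$$

There is thus a constant $c_1\in(0,1/(2pB)]$, independent of $h_0$ and $\delta$, such that $D_h(b,t)\succeq I/(2B^2)$ whenever $|b|,|t|\le c_1h$.

By Lemma 2, with probability at least $1-\delta/2$, we have $|\hat b|\le C/\sqrt N\le c_1h/4$. By Lemma 3(b,c), $\|Y_h\|+\|Z_h\|\le N^{-1/3}$ for all the bandwidths, outside an event of probability $CN^{-1/3}\log N$. Lemma 3(a) then gives

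$$|\Psi_h(\hat b,0)|\le C'h^2+o(h)$$

uniformly, with $C'$ independent of $\delta$. Choose $h_0\le c_1/(16B^2C')$. For large $N$, the right side is at most $c_1h/(8B^2)$.

On the ball $|t|\le c_1h$, the map $-\Psi_h(\hat b,\cdot)$ is the gradient of a strongly convex function with modulus $1/(2B^2)$. The minimizer over the ball has norm at most $2B^2|\Psi_h(\hat b,0)|\le c_1h/4$. It is therefore interior, and is the only root in the ball. Since $|\hat\theta_I-\theta_0|\le c_1h/4$, it gives the root nearest to $\hat\theta_I$. Lemma 3(a) now yields the stated bound. □

In what follows, a fixed multiple of $\delta$ in a failure probability is removed by relabelling $\delta$.

### Proof of Theorem 1 and Theorem 2(a)

Theorem 1 follows from Lemmas 3 and 4 by Markov's inequality. In the exchangeable case, bound $\|Y_h\|$ by Lemma 3(d) and $EV_h^\circ\le Cv_h$. In the general case, use Lemma 3(c).

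For Theorem 2(a), use the grid of Section 4. Since $h_J^a\le4N^{-1/2}$ and $v_h\le s$, the choice $h_J$ gives the bound $C(L/\sqrt N+\sqrt{s/M})$. Also $\sqrt{v_h/M}\le\sigma h^{-1/2}$, and for every $x>0$,

$$\min_j\{Lh_j^a+xh_j^{-1/2}\}\le C\big\{LN^{-1/2}+x+L^{\frac1{2a+1}}x^{\frac{2a}{2a+1}}\big\}. \tag{A.5}$$

To see this, let $h_*=(x/L)^{2/(2a+1)}$, which equates the two terms, with $h_*=\infty$ if $L=0$. Use $h_0$ if $h_*>h_0$, use $h_J$ if $h_*<h_J$, and otherwise use a grid point within a factor two of $h_*$.

Taking $x=\sigma$ and the better of the two choices proves the exchangeable case. For bounded cluster sizes, use $M\le\bar nN$. □

### Proof of Theorem 2(b) and Theorem 3

Let $P_0$ be the law of $y_i=u_i$ under (4), and let $F_0(t)=\Phi(t+z_\tau)$. This distribution satisfies A2 with $B/2$ in place of $B$.

To verify (2), write two ranks as $\Phi(X)$ and $\Phi(\rho X+\sqrt{1-\rho^2}X')$, where $X$ and $X'$ are independent standard normal variables. Since $\rho\ge1/2$,

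$$|\Phi(X)-\Phi(\rho X)|\le(1-\rho)|X|\phi(\rho X)\le s^2/4 .$$

The term in $X'$ adds at most $s/\sqrt{2\pi}$ to the conditional root mean square. The sum is less than $s$.

Put $\omega_{ik}=e^Tw_{ik}$. Fix a smooth function $\psi$ with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Let $P_{\Delta,h}$ be the law of

$$y_{ik}=u_{ik}+\Delta\omega_{ik}\psi(u_{ik}/h). \tag{A.6}$$

Write KL for Kullback–Leibler divergence.

**Lemma 5.** *There is $c_2>0$ such that, if $h\ge s$ and $0<\Delta\le c_2h$, the maps in (A.6) are strictly increasing, $P_{\Delta,h}$ has $\theta_0=\Delta e$, and*

$$\mathrm{KL}(P_{\Delta,h},P_0)\le C\Delta^2h/\sigma^2 .$$

*If also $h\le1$ and $\Delta\le c_2Lh^a$, then $P_{\Delta,h}\in\mathcal P_g(s,L,a)$.*

*Proof.* Fix a subject. Put $q_k=\Delta\omega_{ik}\psi(u_{ik}/h)$, and let $q_k'$ be its derivative in $u_{ik}$. For small $c_2$, $|q_k'|\le1/2$. The maps are therefore increasing, the copula is unchanged, and the $\tau$th quantile of $y_{ik}$ is $\Delta\omega_{ik}$.

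By a change of variables, this subject's contribution to the divergence is

$$E\Big\{(u_i+z_\tau\mathbf 1)^T\Sigma_i^{-1}q+\tfrac12q^T\Sigma_i^{-1}q-\sum_k\log(1+q_k')\Big\}.$$

Gaussian integration by parts shows that the first term has expectation $\sum_kEq_k'$. Moreover, $\Sigma_i^{-1}\preceq2s^{-2}I$, and $x-\log(1+x)\le x^2$ for $|x|\le1/2$. The contribution is thus at most

$$\sum_k\{s^{-2}Eq_k^2+E(q_k')^2\}\le Cn_i\Delta^2(h/s^2+1/h)\le Cn_i\Delta^2h/s^2 .$$

Summing over subjects gives the divergence bound.

The error is $\epsilon_{ik}=\Pi(u_{ik})$, where $\Pi(u)=u+\Delta\omega_{ik}\{\psi(u/h)-1\}$. The map $x\mapsto\Pi(hx)/h$ has derivative at least $1/2$ and uniformly bounded derivatives of orders $1,\dots,A$. Its inverse therefore also has uniformly bounded derivatives of these orders. Hence

$$d(t):=\Pi^{-1}(t)-t=\Delta\omega_{ik}\big[1-\psi\{\Pi^{-1}(t)/h\}\big]$$

satisfies $|d^{(j)}|\le C\Delta h^{-j}$ for $0\le j\le A$. Now

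$$F_{ik}(t)-F_0(t)=d(t)\int_0^1F_0'\{t+xd(t)\}\,dx .$$

For $h\le1$, the $j$th derivative of the integral is at most $Ch^{-j}$. By the product rule, for $j\le a$,

$$|(F_{ik}-F_0)^{(j)}|\le C\Delta h^{-j}\le Cc_2L .$$

For small $c_2$ this is at most $\min(L/2,1/B)$, which gives (3) and A2. □

*Proof of Theorem 2(b).* If two laws have divergence at most $2/9$, their total variation distance is at most $1/3$ by Pinsker's inequality. Under one of them, any estimator then errs by at least half the distance between their parameters, with probability at least $1/3$ (Tsybakov, 2009, Chapter 2). We give three such pairs in $\mathcal P_g(s,L,a)$, with $c$ small.

First, compare $y_{ik}=u_{ik}$ with $y_{ik}=u_{ik}+c\sigma\omega_{ik}$. The divergence is at most $c^2B^2$, and the values of $e^T\theta_0$ differ by $c\sigma$.

Second, suppose $L\ge\sigma$. Take

$$h=\max\{s,(\sigma/L)^{2/(2a+1)}\}\le1,\qquad \Delta=c\sigma h^{-1/2}.$$

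Then $\Delta\le cLh^a\le2Bch$, so Lemma 5 applies. The laws $P_0$ and $P_{\Delta,h}$ have divergence at most $Cc^2$ and separation

$$\Delta=c\min\big\{\sqrt{s/M},\ L^{\frac1{2a+1}}\sigma^{\frac{2a}{2a+1}}\big\}.$$

If $L<\sigma$, the minimum in (6) is at most $2\sigma$, and this pair is not needed.

Third, take $y_{ik}=(1+cL\omega_{ik})(u_{ik}+\mu)$, with $\mu=0$ or $\mu=1/(3\sqrt N)$. The intercept is $\mu$, and $\theta_0=cL\mu e$. In both cases $F_{ik}(t)=F_0\{t/(1+cL\omega_{ik})\}$. On $[-1,1]$ its first $A$ derivatives differ from those of $F_0$ by at most $CcL$, so A2 and (3) hold. Dividing each response by $1+cL\omega_{ik}$ shows that the divergence is

$$\frac{\mu^2}2\sum_i\frac{n_i}{1+(n_i-1)\rho}\le N\mu^2=\frac19 .$$

The separation is $cL/(3\sqrt N)$.

The largest of these separations is at least a constant multiple of $r(s,L,a)$. □

*Proof of Theorem 3.* The rule depends on the data only through residuals, so we may take $\beta_0=0$. Put $h=(B+1)\max(s,\ell)$ and $\Delta=c\sigma h^{-1/2}$. Then $\Delta\le c/\sqrt N\le c\ell$. For small $c$, Lemma 5 shows that $P_{\Delta,h}$ and $P_0$ are within $1/3$ in total variation.

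Couple $y=u$ with the data $y'$ given by (A.6). For $|\beta|\le\ell$, let $\beta'$ be obtained by adding $\Delta e$ to its $\theta$-component. If $|u_{ik}|\le h$, then

$$y_{ik}'-x_{ik}^T\beta'=y_{ik}-x_{ik}^T\beta .$$

If $u_{ik}>h$, monotonicity of (A.6) shows that both residuals exceed $h-B\ell\ge\ell$. Similarly, both are below $-\ell$ if $u_{ik}<-h$. The truncated arrays coincide, so $\beta\in\mathcal Z(y)$ implies $\beta'\in\mathcal Z(y')$.

Let $E'$ be the event that $\mathcal Z$ contains a point of norm at most $2\ell$ with $e^T\theta\ge\Delta-\eta$. The coupling and (i)–(ii) give $P_{\Delta,h}(E')\ge3/4$. Hence $P_0(E')\ge5/12$, and $E'$ intersects the event on which (i) and (ii) hold. On the intersection, $\Delta-\eta\le\eta$. Thus $\eta\ge\Delta/2$. □

### Proof of Theorem 4

Work on the event of Lemma 4 for the whole grid, and abbreviate subscripts $h_j$ to $j$. Define

$$V_j^*=V\big(\chi_4\{(\epsilon^*_{ik}-\bar x_i^T\hat b)/h_j\}\big).$$

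For $|d|\le h$ we have $\chi_2(u/h)=\chi_2[\chi_4\{(u-d)/h\}+d/h]$. Hence $V_j^\circ\le V_j^*$ by (A.3). The functional $\sqrt V$ is a seminorm bounded by the root mean square, so Lemma 1(a) gives

$$\Big|\sqrt{\hat V_j}-\sqrt{V_j^*}\Big|\le C\big(Lh_j^{1/2}+|\hat t_j|h_j^{-1/2}\big). \tag{A.7}$$

Note also that $\lambda_jh_j^{1/2}\le C$ and $\max_j\lambda_j(Mh_j)^{-1/2}\to0$.

Lemma 1(b) gives $E\{V_j^*I(\hat b\in\mathcal C_{h_j})\}\le Cv_{h_j}$, without exchangeability. By (A.7), for each nonrandom $j$, with probability at least $1-\delta$,

$$T_j\le C\big\{\lambda_j\sqrt{v_{h_j}/M}+LN^{-1/2}+|\hat t_j|\big\}. \tag{A.8}$$

For $j\le l$, the definition of $K_j$ gives $|\hat\theta_j-\hat\theta_l|\le K_j-T_j+T_l\le K_j+K_l$. Since $K_{\hat\jmath}\le K_j$,

$$|\hat\theta-\theta_0|\le2K_j+|\hat t_j|\quad\text{for every }j. \tag{A.9}$$

(a) Apply Lemma 3(d) with $x=x_0\lambda_j$. The failure probabilities sum to at most $2\sum_{m\ge3}m^{-x_0^2}$, which is below $\delta$ for large $x_0$. By Lemma 3(b), $\sum_jE\|Z_j\|^2\le CL^2/N$. Lemma 4 therefore gives, simultaneously in $j$,

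$$|\hat t_j|\le CL(N^{-1/2}+h_j^a)+C\lambda_j\sqrt{V_j^*/M}.$$

Insert (A.7), and absorb the resulting $o(1)|\hat t_j|$ into the left side. For sufficiently large $\kappa$,

$$|\hat t_j|\le T_j+\bar m_j\quad\text{for all }j,\qquad \bar m_j=CL(N^{-1/2}+h_j^a).$$

Since $\bar m_j$ is nonincreasing in $j$, it follows that $K_j\le2T_j+2\bar m_j$. By (A.9), $|\hat\theta-\theta_0|\le5(T_j+\bar m_j)$ for every $j$. Apply (A.8) and Theorem 1 at the nonrandom index that minimizes the next display. This gives

$$|\hat\theta-\theta_0|\le C\min_j\big\{LN^{-1/2}+Lh_j^a+\lambda_j\sqrt{v_{h_j}/M}\big\}.$$

The index $j=J$ gives $C(L/\sqrt N+\sqrt{s/M})$. For the other term in the theorem there are two cases. If $L\le\lambda\sigma$, take $j=0$, which gives $C(L+\sigma)$. If $L>\lambda\sigma$, use $\lambda_j\le C\lambda$ and (A.5) with $x=\lambda\sigma$. In both cases the result follows from

$$\min(L,\lambda\sigma)\le L^{\frac1{2a+1}}(\lambda\sigma)^{\frac{2a}{2a+1}}.$$

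(b) We have $K_J=T_J$. Combine (A.9) and (A.8) at $j=J$ with the general case of Theorem 1. This argument holds for any fixed $\kappa>0$.

(c) For this part, let $h_j=4^{-j}$, retaining the indices with $N^{-1/(2a+1)}\le h_j\le\lambda^{-2}$. Their number $m$ is at least $c\log N$, and each $h_j\ge s$. Put

$$L_j=\lambda\sigma h_j^{-a-1/2},\qquad \Delta_j=c_3\lambda\sigma h_j^{-1/2}=c_3L_jh_j^a .$$

Then $L_j\le\lambda\sigma\sqrt N\le\lambda s\le1$. For small $c_3$, Lemma 5 gives $P_j:=P_{\Delta_j,h_j}\in\mathcal P_g(s,L_j,a)$, with

$$\mathrm{KL}(P_j,P_0)\le Cc_3^2\lambda^2\le\tfrac13\log m .$$

Successive $\Delta_j$ differ by a factor two, so the events $E_j=\{|e^T\tilde\theta-\Delta_j|<\Delta_j/4\}$ are disjoint. Fano's inequality gives

$$\frac1m\sum_jP_j(E_j)\le\frac{\max_j\mathrm{KL}(P_j,P_0)+\log2}{\log m}\le\frac23 .$$

For some $j$, the error under $P_j$ is therefore at least $\Delta_j/4$ with probability at least $1/3$. Finally, since $\lambda\le h_j^{-1/2}$,

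$$r(s,L_j,a)\le2\lambda\sigma+\lambda^{\frac1{2a+1}}\sigma h_j^{-1/2}\le3\lambda^{\frac1{2a+1}}\sigma h_j^{-1/2}.$$

Hence $\Delta_j\ge(c_3/3)\lambda^{2a/(2a+1)}r(s,L_j,a)$. □

### Proof of Theorem 5

Put $\nu=\sqrt{v_h/M}\le N^{-1/2}$. Theorem 1 and (8) give $\hat t_h=O_p(\nu)$, and Lemma 2 gives $|\hat b|/h=o_p(1)$.

The eigenvalues of $\bar D=ED_h(0,0)$ are bounded above and away from zero. By (A.4) and the variance bound preceding it, $D_h(\hat b,t)=\bar D+o_p(1)$ uniformly on the segment from $0$ to $\hat t_h$. Therefore

$$\hat D=\bar D+o_p(1),\qquad \hat t_h=\bar D^{-1}\Psi_h(\hat b,0)+o_p(\nu).$$

By Lemma 3 and (8), $m_h(\hat b)$ and $Z_h(\hat b)$ are $o_p(\nu)$, and $|Y_h(\hat b)-Y_h(0)|\le(|\hat b|/h)O_p(\nu)$. Define $\xi_i(b)=\sum_k\tilde w_{ik}G\{(\epsilon^*_{ik}-\bar x_i^Tb)/h\}$ and $\xi_i=\xi_i(0)$. Then

$$\hat t_h=\bar D^{-1}M^{-1}\sum_i\xi_i+o_p(\nu).$$

The $\xi_i$ are independent with mean zero. By Lemma 1(b),

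$$E|\xi_i|^2\le Cn_iv_h,\qquad E|\xi_i|^4\le\frac{Cn_i^2v_h^2}{\max(h,s)}.$$

These bounds are immediate for bounded $n_i$. For exchangeable copulas they follow from the conditional sub-Gaussian bound in the proof of Lemma 3(d), together with (A.3) and Jensen's inequality.

Let $\Omega=M^{-2}\sum_iE\xi_i\xi_i^T$. Its eigenvalues are at most $C\nu^2$. Since $E|Z_h(0)|^2=o(\nu^2)$, A3 shows that they are also at least a positive multiple of $\nu^2$. Moreover,

$$(M\nu)^{-4}\sum_iE|\xi_i|^4\le\frac C{N\max(h,s)}\to0 .$$

Lyapunov's theorem gives $\Omega^{-1/2}M^{-1}\sum_i\xi_i\to N(0,I)$. Chebyshev's inequality gives $M^{-2}\sum_i\xi_i\xi_i^T=\Omega+o_p(\nu^2)$.

It remains to replace $\xi_i$ by $\hat\xi_i$. The second-moment bound also holds for the scaled derivatives of $\xi_i(b)$, so (A.2) gives $E\|h\,\partial\xi_i/\partial b^T\|^2\le Cn_iv_h$. Hence

$$M^{-2}\sum_i|\xi_i(\hat b)-\xi_i|^2\le(|\hat b|/h)^2O_p(\nu^2)=o_p(\nu^2).$$

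By Lemma 1(a), A1 and Lemma 4, with probability tending to one,

$$M^{-2}\sum_i|\hat\xi_i-\xi_i(\hat b)|^2\le C\Big(L+\frac{|\hat t_h|}h\Big)^2\frac hN=o_p(\nu^2).$$

The Cauchy–Schwarz inequality now yields $\hat\Gamma=\bar D^{-1}\Omega\bar D^{-1}+o_p(\nu^2)$. Slutsky's theorem completes the proof. □

## References

Barber, R.F., 2024. Hoeffding and Bernstein inequalities for weighted sums of exchangeable random variables. Electronic Communications in Probability 29. Theorem numbering follows arXiv:2404.06457.

Brown, B.M., Wang, Y.-G., 2005. Standard errors and covariance matrices for smoothed rank estimators. Biometrika 92, 149–158.

Cai, T.T., Low, M.G., 2006. Adaptation under probabilistic error for estimating linear functionals. Journal of Multivariate Analysis 97, 231–245.

Chamberlain, G., 1987. Asymptotic efficiency in estimation with conditional moment restrictions. Journal of Econometrics 34, 305–334.

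Chen, L., Wei, L.J., Parzen, M.I., 2004. Quantile regression for correlated observations. In: Proceedings of the Second Seattle Symposium in Biostatistics, pp. 51–70.

Fernandes, M., Guerre, E., Horta, E., 2021. Smoothing quantile regressions. Journal of Business and Economic Statistics 39, 338–357.

Fu, L., Wang, Y.-G., 2012. Quantile regression for longitudinal data with a working correlation model. Computational Statistics and Data Analysis 56, 2526–2538.

Giles, M.B., Nagapetyan, T., Ritter, K., 2015. Multilevel Monte Carlo approximation of distribution functions and densities. SIAM/ASA Journal on Uncertainty Quantification 3, 267–295.

Goldenshluger, A., Lepski, O., 2011. Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. Annals of Statistics 39, 1608–1632.

Hoderlein, S., Mammen, E., 2007. Identification of marginal effects in nonseparable models without monotonicity. Econometrica 75, 1513–1518.

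Jung, S.H., 1996. Quasi-likelihood for median regression models. Journal of the American Statistical Association 91, 251–257.

Kaplan, D.M., Sun, Y., 2017. Smoothed estimating equations for instrumental variables quantile regression. Econometric Theory 33, 105–157.

Khan, S., Tamer, E., 2026. Stationary errors and quantile regression in short panels. arXiv:2608.08750.

Knight, K., 1998. Limiting distributions for $L_1$ regression estimators under general conditions. Annals of Statistics 26, 755–770.

Koenker, R., Bassett, G., 1978. Regression quantiles. Econometrica 46, 33–50.

Leng, C., Zhang, W., 2014. Smoothing combined estimating equations in quantile regression for longitudinal data. Statistics and Computing 24, 123–136.

Liu, G., Hong, L.J., 2009. Kernel estimation of quantile sensitivities. Naval Research Logistics 56, 511–525.

Lu, X., Fan, Z., 2015. Weighted quantile regression for longitudinal data. Computational Statistics 30, 569–592. Figures quoted are from Table 3 of arXiv:1309.2627.

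Melly, B., Pons, M., 2025. Minimum distance estimation of quantile panel data models. arXiv:2502.18242.

Neuhaus, J.M., Kalbfleisch, J.D., 1998. Between- and within-cluster covariate effects in the analysis of clustered data. Biometrics 54, 638–645.

Tang, C.Y., Leng, C., 2011. Empirical likelihood and quantile regression in longitudinal data analysis. Biometrika 98, 1001–1006.

Tsybakov, A.B., 2009. Introduction to Nonparametric Estimation. Springer, New York.

Wang, H.J., Feng, X., Dong, C., 2019. Copula-based quantile regression for longitudinal data. Statistica Sinica 29, 245–264.
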